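# A Lindeberg–Feller theorem for cross-classified sampling with unequal probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cross-classified sample is the product of samples drawn independently in several populations. Juillard, Chauvet and Ruiz-Gazen (2017) obtained the asymptotic normality of the Horvitz-Thompson estimator in two dimensions, assuming moment bounds, dominant main effects and two preliminary central-limit theorems. We remove these assumptions, in any number of dimensions, for all strongly Rayleigh designs. This class includes rejective, Rao-Sampford and ordered pivotal sampling. Under a Lindeberg condition on the terms of the Sen-Yates-Grundy variance, the estimator is asymptotically normal if and only if its interaction matrices have negligible operator norms. For rejective sampling with arbitrary strata and inclusion probabilities, the Lindeberg condition is also necessary, subject to a Feller-type condition which is automatic for large stratum samples with small inclusion probabilities. The same Lindeberg and spectral conditions, with a lower bound on joint inclusion probabilities, give consistent variance estimation.

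**Some key words:** Horvitz-Thompson estimator, invariance principle, Lindeberg condition, rejective sampling, Sen-Yates-Grundy estimator, strongly Rayleigh design.

**Short title:** Normality under cross-classified sampling

## 1 Introduction

The children of the French ELFE cohort were recruited by crossing a sample of maternity units with a sample of days. Price surveys cross outlets with items, and marketplace experiments cross buyers with sellers. Under such Cross-Classified Sampling (CCS; Ohlsson, 1996), the estimation error contains a main effect for each dimension, together with interactions. For a rare characteristic, or for the linearized variable of a ratio, the interactions may carry much of the variance. It is then unclear whether a normal confidence interval is justified.

Juillard et al. (2017, Theorem 1 in the arXiv version) deduce a central-limit theorem (CLT) for the Horvitz-Thompson (HT) estimator from Chen and Rao (2007). Their assumptions H1-H4 bound the second moments and make the interaction negligible in large samples. Their assumptions H5-H7 postulate a CLT for the first sample, a conditional CLT for the second one, and the convergence of a variance ratio. These CLTs are discussed for simple random sampling without replacement (SI). Rubin and Chauvet (2024) develop variance decompositions, asymptotic results and bootstrap methods in any dimension. For two crossed SI designs, CLTs are given by Masoero et al. (2021), by Tian et al. (2026) under moment and non-degeneracy conditions, and by Sudijono et al. (2026), who also cover some degenerate cases. These CLTs give sufficient conditions. In one dimension, Hájek (1960, 1964) found the exact condition for SI and rejective sampling, and CLTs for strongly Rayleigh designs appear in Brändén and Jonasson (2012) and in arXiv:2612.29917.

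Our conditions have precedents for polynomials in independent variables; see Rotar' (1979), de Jong (1990) and Nourdin et al. (2010). Normality is characterized by Bhattacharya et al. (2022) for quadratic forms with 0-1 coefficients in i.i.d. variables, and by LeMinh (2026) for U-statistics of exchangeable arrays under a regularity condition. These results do not cover fixed-size sampling with unequal probabilities.

We prove an invariance principle and a CLT for any number of crossed strongly Rayleigh designs (Theorem 1). No moment bound, no prescribed order for the variance and no lower bound on the inclusion probabilities is used. For stratified rejective designs, which include the design used by Juillard et al. to model ELFE, we obtain a necessary and sufficient condition (Theorem 2). Variance estimation is treated in Theorem 3. Examples are given in Section 4, and the proofs are in the Appendix.

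## 2 Cross-classified sampling design

### 2.1 Notations and Horvitz-Thompson estimation

Let $r\ge1$ be fixed and $R=\{1,\dots,r\}$. Independent fixed-size samples $S_j$ are drawn in finite populations $U_j$, $j\in R$. Let $I^j$ be the vector of sample membership indicators, and let $\pi^j=E(I^j)$ have positive entries. For a real variable $Y$ on $U_1\times\dots\times U_r$, we define the multilinear form
$$F(x^1,\dots,x^r)=\sum_{i_1,\dots,i_r}\check Y_{i_1\dots i_r}\,x^1_{i_1}\cdots x^r_{i_r},\qquad \check Y_{i_1\dots i_r}=\frac{Y_{i_1\dots i_r}}{\pi^1_{i_1}\cdots\pi^r_{i_r}}.$$
The total is $t_Y=F(\pi)$ and its HT-estimator is $\hat t_Y=F(I)$. We suppose that the variance $V$ of $\hat t_Y$ is positive, and put
$$T=(\hat t_Y-t_Y)/\sqrt V .$$
Limits are taken along a sequence of populations, designs and variables, whose index is omitted.

### 2.2 Variance decomposition

For a pair $e=\{i,k\}\subset U_j$, let $\pi_e$ be its joint inclusion probability and $w_e=\pi_i^j\pi_k^j-\pi_e$. All our designs satisfy the Sen-Yates-Grundy conditions $w_e\ge0$. Let $\mathcal E_j$ be the set of pairs with $w_e>0$. Let $b_e$ be the vector with entries $1$ at $i$, $-1$ at $k$ and $0$ elsewhere, for an arbitrary orientation of $e$. Since the sample size is fixed,
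$$\sum_{e\ni i}w_e=\pi^j_i(1-\pi^j_i),\qquad E(a^\top I^j)^2=(a^\top\pi^j)^2+\sum_{e\in\mathcal E_j}w_e(a^\top b_e)^2 .\tag{2.1}$$

For $J\subset R$ and $e=(e_j)_{j\in J}\in\mathcal E_J=\prod_{j\in J}\mathcal E_j$, put $w_e=\prod_{j\in J}w_{e_j}$, and write $e_K=(e_j)_{j\in K}$ for $K\subset J$. The set $\mathcal E_\emptyset$ has one element, of weight 1. Let $C_e(x)$ be obtained from $F(x)$ by replacing $x^j$ with $b_{e_j}$ for each $j\in J$, and let
$$C_e=C_e(\pi),\qquad \hat C_e=C_e(I),\qquad s_e=\{E(\hat C_e^2)\}^{1/2}.$$
For example, if $e$ is a pair of maternities, $\hat C_e$ is the difference between their expanded sub-totals, estimated from the sample of days.

Applying (2.1) in one dimension after another gives
$$V=\sum_{J\ne\emptyset}V_J,\qquad V_J=\sum_{e\in\mathcal E_J}w_eC_e^2,\qquad s_e^2=\sum_{K\subset R\setminus J}\ \sum_{g\in\mathcal E_K}w_gC_{(e,g)}^2\quad(e\in\mathcal E_J).\tag{2.2}$$
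The first identity is the decomposition of Ohlsson (1996) and Rubin and Chauvet (2024), in Sen-Yates-Grundy form. For $\emptyset\ne K\subset J$ and $g\in\mathcal E_K$, it follows that
$$W_J:=\sum_{e\in\mathcal E_J}w_es_e^2=\sum_{J'\supset J}V_{J'}\le V,\qquad \sum_{e\in\mathcal E_{J\setminus K}}w_es_{(g,e)}^2\le s_g^2.\tag{2.3}$$
For disjoint non-empty sets $J,K\subset R$, we define the interaction matrix
$$A_{J,K}=\big(\sqrt{w_ew_g}\;C_{(e,g)}\big)_{e\in\mathcal E_J,\ g\in\mathcal E_K}.$$

### 2.3 Strongly Rayleigh and rejective designs

Inclusion probabilities of the first two orders do not determine asymptotic normality (Chen, 2026), so some structure is needed. A design $p$ is *strongly Rayleigh* if $\sum_sp(s)\prod_{i\in s}z_i\neq0$ whenever all the $z_i$ have positive imaginary part. This property is preserved by conditioning on indicators, by taking the complement of the sample and by combining independent strata. It implies negative association, and it holds for determinantal designs with a Hermitian kernel (Borcea et al., 2009). It also holds for rejective, Rao-Sampford and ordered pivotal sampling (Brändén and Jonasson, 2012).

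A design is *stratified rejective* if fixed-size samples are drawn independently in strata, with probabilities proportional to $\prod_{i\in s}\lambda_i$ for some $\lambda_i>0$. The number of strata, their sizes and the allocation are unrestricted. Stratified SI sampling is a particular case. Poisson sampling is obtained by putting each unit in a stratum with a dummy unit on which $Y=0$, and drawing one of the two.

## 3 Asymptotic normality and variance estimation

### 3.1 Assumptions

We consider a Lindeberg condition and a spectral condition.

- **HL:** For every non-empty $J\subset R$ and every $\varepsilon>0$,
$$\frac1V\sum_{e\in\mathcal E_J}w_es_e^2\,1\{s_e>\varepsilon\sqrt V\}\to0.$$
- **HS:** For all disjoint non-empty $J,K\subset R$, $\ \|A_{J,K}\|_{op}^2/V\to0$.

Suppose that $V_J=o(V)$ whenever $|J|\ge2$, as in Juillard et al. (2017). Then (HS) holds, and (HL) reduces to the cases $|J|=1$ with $|C_e|$ in place of $s_e$. In general, both conditions allow the interactions to carry all of the variance.

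For the converse, we need an analogue of Feller's condition. For $H\subset U_j$, let
$$d(H)=\sum_{i\in H}\pi_i^j(1-\pi_i^j),\qquad \iota(H)=\frac1V\sum_{e\in\mathcal E_j:\ e\cap H\ne\emptyset}w_es_e^2\ \le1 .$$

- **HF:** $\displaystyle\max_H\frac{d(H)}{1+d(H)^2}\,\iota(H)\to0$, where $H$ runs over the single units and the strata of all the populations.

This holds if no unit and no stratum of bounded $d(H)$ carries a fixed share of the variance. It holds *for every variable* $Y$ if the inclusion probabilities tend to 0 and $d(H)\to\infty$, uniformly over units and strata respectively. It is also implied by (HL), which together with (2.1) gives $\iota(H)\le\varepsilon^2d(H)+o(1)$ uniformly in $H$.

### 3.2 Central-limit theorems

Let $G^j=\pi^j+\sum_{e\in\mathcal E_j}\sqrt{w_e}\,\xi_eb_e$, where all the $\xi_e$ are independent standard normal variables. The vector $G^j$ has the same mean and covariance as $I^j$.

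**Theorem 1.** *Suppose that the $r$ designs are strongly Rayleigh and that (HL) holds. Then, for every real $\tau$,*
$$E\,e^{\mathrm i\tau T}-E\,e^{\mathrm i\tau\{F(G)-t_Y\}/\sqrt V}\to0.\tag{3.1}$$
*Moreover, $T\to_{\mathcal L}\mathcal N(0,1)$ if and only if (HS) holds.*

**Theorem 2.** *Suppose that the $r$ designs are stratified rejective. The following statements are equivalent:*

1. *(HF) holds and $T\to_{\mathcal L}\mathcal N(0,1)$;*
2. *(HL) and (HS) hold.*

For $r=2$, Juillard et al. (2017) use the random variance $V_{\{1\}}+\mathrm{Var}(\hat t_Y\mid S_1)$ in place of $V$. Under (HL) and (HS), its ratio to $V$ tends to 1 in probability, by (7.9) below with $J=\{2\}$. Their conclusion therefore follows for strongly Rayleigh designs without assuming any of H1-H7.

### 3.3 Variance estimation

For non-empty $J$, an unbiased estimator of $W_J$ is
$$\hat W_J=\sum_{e\in\mathcal E_J}\omega_e\hat C_e^2,\qquad \omega_e=\prod_{j\in J}\frac{w_{e_j}}{\pi_{e_j}}1\{e_j\subset S_j\},$$
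provided that the $\pi_{e_j}$ are positive. By (2.3), $\hat V=\sum_{J\ne\emptyset}(-1)^{|J|+1}\hat W_J$ is unbiased for $V$, and the non-negative estimator $\hat V_+=\sum_j\hat W_{\{j\}}$ has expectation $\sum_J|J|V_J\ge V$. For $r=2$, $\hat V_+$ is the estimator $\hat V_{\rm SIMP3}$ of Juillard et al. (2017).

**Theorem 3.** *Suppose that the designs are strongly Rayleigh, that (HL) and (HS) hold, and that $w_e\le\kappa\pi_e$ for all pairs $e$ and some constant $\kappa$. Then $E|\hat W_J-W_J|=o(V)$ for every non-empty $J$. Consequently,*
$$E|\hat V/V-1|\to0,\qquad P(\hat V\le0)\to0,\qquad (\hat t_Y-t_Y)/\hat V^{1/2}\to_{\mathcal L}\mathcal N(0,1),$$
*and the normal interval based on $\hat V_+$ has at least its nominal coverage asymptotically.*

Under stratified SI sampling with at least two units drawn per stratum, we may take $\kappa=1$. For such designs and under (HF), Theorems 2 and 3 show that asymptotic normality by itself implies the consistency of $\hat V$.

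### 3.4 Two crossed SI designs

Suppose that $n_M$ maternities out of $N_M$ and $n_D$ days out of $N_D$ are drawn by SI. Put $f_M=n_M/N_M$, $\rho_M=f_M(1-f_M)N_M/(N_M-1)$ and $c_M=\rho_M/f_M^2$, and similarly for the days. Write $Y_{ik}=\bar Y+\alpha_i+\beta_k+\gamma_{ik}$, where the effects sum to zero over each index, and let
$$z_{ik}=c_Mc_D\gamma_{ik}^2,\qquad u_i=c_MN_D^2\alpha_i^2+\sum_kz_{ik},\qquad v_k=c_DN_M^2\beta_k^2+\sum_iz_{ik}.$$
Then $V=\sum_iu_i+\sum_kv_k-\sum_{i,k}z_{ik}$. The next result is a two-dimensional version of the theorem of Hájek (1960). It makes no assumption on the array $Y$ other than $V>0$.

**Corollary 1.** *Let $n_M,n_D\to\infty$ and $f_M,f_D\to0$. Then $T\to_{\mathcal L}\mathcal N(0,1)$ if and only if $c_Mc_D\|\gamma\|_{op}^2=o(V)$ and, for every $\varepsilon>0$,*
$$\sum_iu_i1\{u_i>\varepsilon\rho_MV\}+\sum_kv_k1\{v_k>\varepsilon\rho_DV\}+\sum_{i,k}z_{ik}1\{z_{ik}>\varepsilon\rho_M\rho_DV\}=o(V).$$
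*For other sample sizes with $0<f_M,f_D<1$, these conditions remain sufficient, and they are necessary under (HF).*

## 4 Examples

### 4.1 The condition on cells is needed

In Corollary 1, take $N_M=N_D=N$, $n_M=n_D=n$ and $Y_{ik}=1\{i=k\}$. There is no main effect. We have $u_i/V=v_k/V=1/N$ and $c_Mc_D\|\gamma\|_{op}^2/V=1/(N-1)$, so the conditions on rows, columns and the operator norm hold. Since $z_{ii}/V\sim1/N$, the condition on cells holds if and only if $n^2/N\to\infty$. This is therefore the exact range of normality.

### 4.2 Condition (HF) cannot be omitted

Cross two SI samples of size $n$ from populations of size $2n$. Take $\check Y_{ik}=(2\cdot1\{i=1\}-1/n)y_k$, with $y_k=\pm1$ and $\sum_ky_k=0$. Then $\hat t_Y=(2I^1_1-1)\sum_ky_kI_k^2$, where superscripts denote dimensions. This is a symmetric, asymptotically normal variable multiplied by an independent sign, so $T\to_{\mathcal L}\mathcal N(0,1)$. However, $\|A_{\{1\},\{2\}}\|_{op}^2=V$. The same effect is known for Rademacher sums (Nourdin et al., 2010).

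### 4.3 Theorem 2 does not extend to all strongly Rayleigh designs

Let $r=1$, and let the population be a single stratum formed by the $N=2n$ roots of unity $z_i$. Draw $n$ units with probability proportional to $\prod_{\{i,k\}\subset s}|z_i-z_k|^2$. This design is determinantal, with $\pi_i=1/2$. We have $w_{\{i,k\}}=4/(N|z_i-z_k|)^2$ if $i-k$ is odd, and $w_{\{i,k\}}=0$ otherwise.

Take $\check Y_i=\sqrt2\,\mathrm{Re}\,z_i$. Averaging over the roots of unity integrates trigonometric polynomials of degree less than $N$ exactly. Hence the first $n$ moments of $\hat t_Y$ are those of $\sqrt2$ times the real part of the trace of a Haar unitary matrix of order $n$. These converge to the standard normal moments (Diaconis and Shahshahani, 1994), so $V\to1$ and $T\to_{\mathcal L}\mathcal N(0,1)$. Condition (HF) holds because $w_es_e^2\le8/N^2$ and the stratum has $d(H)=N/4$. But (HL) fails, since a positive proportion of all pairs have $s_e>1$ and $w_e\ge N^{-2}$.

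## 5 Conclusion

For crossed strongly Rayleigh designs, (HL) and (HS) justify the normal approximation whatever the relative sizes of the main effects and the interactions. Both conditions involve only $Y$ and the inclusion probabilities of the first two orders. For stratified rejective designs satisfying (HF), they cannot be weakened. The number of dimensions is fixed in our results, and we give no rate of convergence. Designs outside the strongly Rayleigh class, such as systematic sampling in general, are not covered.

## 7 Appendix

We rescale $Y$ so that $V=1$. The symbol $\lesssim$ denotes an inequality up to a constant depending only on $r$. Let $\chi(x)=\min(x^2,x)$ for $x\geq0$, and $\psi(x)=\min(x^4,x^2)=\chi(x^2)=\chi(|x|)^2$. The function $\chi$ lies between the convex function $x^2/(1+x)$ and its double, and $\psi(2x)\le16\psi(x)$. Hence
$$\chi(EX)\le2E\chi(X)\quad(X\ge0),\qquad \psi(x+y)\le16\{\psi(x)+\psi(y)\}.\tag{7.1}$$
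We also have $\psi(x)\le\varepsilon^2x^2+x^21\{|x|>\varepsilon\}$ and $x^21\{|x|>\varepsilon\}\le(1+\varepsilon^{-2})\psi(x)$. By (2.3), (HL) is thus equivalent to
$$\sum_{e\in\mathcal E_J}w_e\psi(s_e)\to0\quad\text{for all }J\neq\emptyset.\tag{7.2}$$

### Two lemmas for a single design

In this subsection, $I=(I_1,\dots,I_N)$ comes from one fixed-size strongly Rayleigh design. If $0<\pi_1<1$, then by (2.1)
$$\nu(k)=\frac{w_{\{1,k\}}}{\pi_1(1-\pi_1)}=E(I_k\mid I_1=0)-E(I_k\mid I_1=1),\qquad k\ge2,$$
is a probability distribution. We write $\nu(u)$ and $\mathrm{Var}_\nu(u)$ for the mean and variance of $u_k$ under $\nu$.

**Lemma 1.** *For every real vector $u$,*
$$\big|\mathrm{Var}(u^\top I\mid I_1=0)-\mathrm{Var}(u^\top I\mid I_1=1)\big|\le\mathrm{Var}_\nu(u).$$

*Proof.* Write the generating polynomial of the design as $yP_1(x)+P_0(x)$, where $y$ is the variable of unit 1. We first recall why $P_0/P_1$ is concave for $x>0$ (see also Bauschke et al., 2001). The generating polynomial is homogeneous, and has only real zeros on every real line with a positive direction. By Gårding (1959), the connected component of the set where it does not vanish that contains the positive orthant is convex. The intersection of this component with $\{x>0\}$ is $\{x>0,\ y>-P_0(x)/P_1(x)\}$, which proves concavity.

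Let $\ell(t)=\log(P_0/P_1)(1+tu_2,\dots,1+tu_N)$. Differentiation gives
$$\ell'(0)=\nu(u),\qquad\ell''(0)=\mathrm{Var}(u^\top I\mid I_1=0)-\mathrm{Var}(u^\top I\mid I_1=1)-\nu(u^2).$$
Concavity gives $\ell''(0)+\ell'(0)^2\le0$, which is one of the two required inequalities. The other follows by considering the complementary design, which has the same $\nu$. ∎

For a real vector $a$, put $\sigma^2(a)=\mathrm{Var}(a^\top I)$ and $\Lambda(a)=\sum_ew_e\psi(a^\top b_e)$.

**Lemma 2.**

*(a) We have $E\psi(a^\top I)\lesssim E\psi(a^\top G)+\Lambda(a)$.*

*(b) For fixed $\tau$ and $L$, the difference $Ee^{\mathrm i\tau a^\top I}-Ee^{\mathrm i\tau a^\top G}$ tends to 0 as $\Lambda(a)\to0$, uniformly over the designs and over the vectors $a$ with $\sigma(a)\le L$.*

*Proof.* We reveal the indicators one at a time, as in Pemantle and Peres (2014), choosing the order so that $a_1\le\dots\le a_N$. Let $\mathcal F_t$ be generated by $I_1,\dots,I_t$, and let
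$$p_t=E(I_t\mid\mathcal F_{t-1}),\qquad q_t=p_t(1-p_t),\qquad w^t_{ik}=-\mathrm{Cov}(I_i,I_k\mid\mathcal F_t)\ge0\quad(i\ne k).$$
Steps with $q_t=0$ contribute nothing below. Otherwise, let $\nu_t(k)=w^{t-1}_{tk}/q_t$ for $k>t$. This is the distribution $\nu$ for the conditional design. For any vector $u$,
$$E(u^\top I\mid\mathcal F_t)-E(u^\top I\mid\mathcal F_{t-1})=(I_t-p_t)\{u_t-\nu_t(u)\}.\tag{7.3}$$
Let $X,X'$ be independent copies of $a_k-a_t\ge0$ with $k$ drawn from $\nu_t$. Denote their expectation by $E_t$, and put $\theta_t=E_t\chi(X)$.

*Step 1: the increments.* By (7.3) and the law of total covariance,
$$E(w^t_{ik}\mid\mathcal F_{t-1})=w^{t-1}_{ik}+q_t\nu_t(i)\nu_t(k),\qquad t<i<k.$$
Thus $\Lambda_t=\sum_{t<i<k}w^t_{ik}\psi(a_i-a_k)$ satisfies
$$\Lambda_{t-1}-E(\Lambda_t\mid\mathcal F_{t-1})=q_t\big\{E_t\psi(X)-\tfrac12E_t\psi(X-X')\big\}.$$
Let $h(x)=\min(x^2,1)$. Since $h$ is non-decreasing on $[0,\infty)$, we have $\psi(x-y)\le(x-y)\{xh(x)-yh(y)\}$ for $x,y\ge0$. The term in braces in the last display is therefore at least $E_t(X)\,E_t\{Xh(X)\}$, which is at least $\theta_t^2$ by the Cauchy-Schwarz inequality. Summing over $t$ gives
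$$\sum_tE(q_t\theta_t^2)\le\Lambda(a).\tag{7.4}$$
The martingale increments of $a^\top(I-\pi)$ are $D_t=-(I_t-p_t)E_tX$. By (7.1), $E\{\psi(D_t)\mid\mathcal F_{t-1}\}\le q_t\psi(E_tX)\le4q_t\theta_t^2$. Hence
$$\sum_tE\psi(D_t)\le4\Lambda(a).\tag{7.5}$$

*Step 2: the predictable variation.* Let $Q(u)=\sum_tq_t\{u_t-\nu_t(u)\}^2$, so that $EQ(u)=\sigma^2(u)$. Put
$$\tilde Q=Q(\cos a)+Q(\sin a)=\sum_tq_t|E_t(e^{\mathrm iX}-1)|^2 .$$
Since $X\ge0$, we have $\tilde Q\le Q(a)$. Since $x^2-2(1-\cos x)\le\psi(x)$, (2.1) gives $E\{Q(a)-\tilde Q\}\le\Lambda(a)$.

Next, $E\{Q(u)\mid\mathcal F_t\}$ is the sum of an $\mathcal F_{t-1}$-measurable term and of $\mathrm{Var}(u^\top I\mid\mathcal F_t)$. By Lemma 1, the $t$-th increment of the martingale $E(\tilde Q\mid\mathcal F_t)$ is thus $(I_t-p_t)$ times a predictable factor, whose absolute value is at most
$$\mathrm{Var}_{\nu_t}(\cos a)+\mathrm{Var}_{\nu_t}(\sin a)\le E_t|e^{\mathrm iX}-1|^2\le2\theta_t .$$
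By (7.4), $\mathrm{Var}(\tilde Q)\le4\Lambda(a)$. It follows that $E|Q(a)-\sigma^2(a)|\le2\Lambda(a)+2\Lambda(a)^{1/2}$.

*Step 3: conclusion.* Consider any sequence with $\Lambda(a)\to0$ and $\sigma(a)\to\sigma<\infty$. The predictable variation tends to $\sigma^2$ in probability, and (7.5) gives the Lindeberg condition. The martingale CLT (Hall and Heyde, 1980, Corollary 3.1, with a constant limit) yields $a^\top(I-\pi)\to_{\mathcal L}\mathcal N(0,\sigma^2)$. This proves (b).

Since $\psi$ is continuous, increasing on $[0,\infty)$ and doubling, Theorem 21.1 of Burkholder (1973) gives
$$E\psi\{a^\top(I-\pi)\}\lesssim E\chi\{Q(a)\}+\sum_tE\psi(D_t).$$
We have $\chi\{Q(a)\}\le4\tilde Q^2+2\{Q(a)-\tilde Q\}$ and $E\tilde Q^2\le\sigma^4(a)+4\Lambda(a)$. The left-hand side is therefore $\lesssim\sigma^4(a)+\Lambda(a)$. It is also at most $\sigma^2(a)$, so it is $\lesssim\psi\{\sigma(a)\}+\Lambda(a)$. By (7.1), both $\psi\{\sigma(a)\}$ and $\psi(a^\top\pi)$ are at most $2E\psi(a^\top G)$, and (a) follows. ∎

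### Proof of Theorem 1

We use three known facts about Gaussian polynomials. A *flattening* of a multilinear form is a matrix obtained by splitting the indices of its coefficients into two non-empty groups.

- **G1.** A polynomial $P$ of degree at most $r$ in Gaussian variables satisfies $\|P\|_p\le(p-1)^{r/2}\|P\|_2$ for $p\ge2$ (hypercontractivity).
- **G2.** A vector of multiple Wiener integrals of fixed orders is asymptotically Gaussian if its covariance matrix converges and the non-trivial self-contractions of its kernels tend to 0. This is due to Nualart, Peccati and Tudor; see Nourdin and Peccati (2012, Theorems 5.2.7 and 6.2.3).
- **G3.** If $P$ is a multilinear form in at most $r$ independent standard Gaussian vectors and $A$ is one of its flattenings, then $p\|A\|_{op}\lesssim\|P\|_p$ for $p\ge2$ (Latała, 2006, Theorem 1).

*Step 1: random Lindeberg sums.* Take $G$ independent of $I$. Call $X=(X^1,\dots,X^r)$ a hybrid if each $X^j$ is either $I^j$ or $G^j$. Identity (2.1) holds for both choices, so $EC_g(X)^2=s_g^2$.

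Let $K\ne\emptyset$ and $g\in\mathcal E_K$. Apply Lemma 2(a) to each non-Gaussian argument of $C_g(X)$, conditionally on the others, and then apply (G1) with $p=4$. We obtain
$$E\psi\{C_g(X)\}\lesssim\sum_{K'\subset R\setminus K}\sum_{e\in\mathcal E_{K'}}w_eE\psi\{C_{(g,e)}(G)\}\lesssim\sum_{K'\subset R\setminus K}\sum_{e\in\mathcal E_{K'}}w_e\psi(s_{(g,e)}).$$
For $J\supset K$, applying (2.1) in the dimensions $J\setminus K$ gives
$$\varphi_g^J(X):=\sum_{e\in\mathcal E_{J\setminus K}}w_eC_{(g,e)}(X)^2\le E\{C_g(X)^2\mid X^j,\ j\notin J\}.$$
Combining these bounds with (7.1), (7.2) and (2.3), we get
$$\sum_{g\in\mathcal E_K}w_gE\chi\{\varphi^J_g(X)\}\to0,\qquad\sum_{g\in\mathcal E_K}w_gE\varphi^J_g(X)\le1.\tag{7.6}$$

*Step 2: replacing one sample at a time.* Put $T_\emptyset(X)=F(X)-t_Y$ and $W_\emptyset=1$. With a view to Theorem 3, we also consider, for $J\ne\emptyset$,
$$T_J(X)=\sum_{e\in\mathcal E_J}\sqrt{w_e}\,\zeta_eC_e(X),$$
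where the $\zeta_e$ are further independent standard normal variables.

Fix $J$ and $j\notin J$. Given $\zeta$ and the arguments other than $X^j$, the variable $T_J(X)$ equals $a^\top X^j$ up to a constant. Let $g\in\mathcal E_j$ and $\varphi=\varphi_g^{J\cup\{j\}}(X)$. If $J=\emptyset$, then $(a^\top b_g)^2=\varphi$. Otherwise $a^\top b_g$ is $\mathcal N(0,\varphi)$ given $X$. In both cases $E(a^\top b_g)^2=E\varphi$ and $E\psi(a^\top b_g)\le3E\chi(\varphi)$.

By (7.6), $E\Lambda(a)\to0$ and $E\sigma^2(a)\le1$. Lemma 2(b), applied conditionally, shows that replacing $I^j$ with $G^j$ changes the characteristic function by $o(1)$. After at most $r$ replacements,
$$Ee^{\mathrm i\tau T_J(I)}-Ee^{\mathrm i\tau T_J(G)}\to0.\tag{7.7}$$
The case $J=\emptyset$ is (3.1).

*Step 3: sufficiency of (HS).* We have $T_J(G)=\sum_KT_{J,K}$, where $K$ runs over the subsets of $R\setminus J$ with $J\cup K\ne\emptyset$, and
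$$T_{J,K}=\sum_{e\in\mathcal E_J}\sum_{g\in\mathcal E_K}\sqrt{w_ew_g}\,C_{(e,g)}\,\zeta_e\prod_{j\in K}\xi_{g_j}.$$
Here $\zeta_e=1$ if $J=\emptyset$. These terms are uncorrelated multiple Wiener integrals, and their variances add up to $W_J\le1$. Each is multilinear in independent Gaussian vectors. The norms of its non-trivial self-contractions are therefore $\lesssim\sum_A\|A^\top A\|_F\le\sum_A\|A\|_{op}\|A\|_F$, where $A$ runs over its flattenings and $\|\cdot\|_F$ is the Frobenius norm. Every such $A$ is one of the matrices in (HS), and $\|A\|_F\le1$.

We apply (G2) along subsequences on which the variances converge. With (7.7), this gives
$$Ee^{\mathrm i\tau T_J(I)}-e^{-\tau^2W_J/2}\to0.\tag{7.8}$$
For $J=\emptyset$, this is the CLT.

For $J\ne\emptyset$, put $\Phi_J=\sum_{e\in\mathcal E_J}w_e\hat C_e^2$. The first term in (7.8) equals $E\exp(-\tau^2\Phi_J/2)$. The continuity theorem for Laplace transforms, applied along subsequences, shows that $\Phi_J-W_J\to0$ in probability. Since $\Phi_J\ge0$ and $E\Phi_J=W_J\le1$, we obtain
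$$E|\Phi_J-W_J|\to0.\tag{7.9}$$

*Step 4: necessity of (HS).* If $T\to_{\mathcal L}\mathcal N(0,1)$, the same holds for $T_\emptyset(G)$ by (3.1). By (G1), all its absolute moments converge, so $\limsup\|T_\emptyset(G)\|_p\le\sqrt p$ for $p\ge2$. By inclusion-exclusion, $T_{\emptyset,J\cup K}$ is a signed sum of at most $2^r$ conditional expectations of $T_\emptyset(G)$. Hence (G3) gives $\limsup\|A_{J,K}\|_{op}\lesssim p^{-1/2}$. Letting $p\to\infty$ proves (HS). ∎

### A lemma for rejective designs

Let $S,S'$ be independent samples from one stratified rejective design, with indicators $I,I'$. In each stratum, match $S\setminus S'$ with $S'\setminus S$ by a uniformly random bijection. Let $M$ be the set of unordered matched pairs. Then
$$I-I'=\sum_{e\in M}\eta_eb_e,\qquad\eta_e=\pm1 .$$
For SI sampling, representations by random pairs and signs are a standard device; see for example Kwan et al. (2019).

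**Lemma 3.**

*(a) Given $M$, the signs are independent and uniform. Moreover, $P(e\in M)=2w_e$.*

*(b) Fix $m$. For disjoint pairs $e_1,\dots,e_m$ in a stratum $H$,*
$$P(e_1,\dots,e_m\in M)=\{1+o(1)\}\prod_lP(e_l\in M)\quad\text{as }d(H)\to\infty,$$
*uniformly over the pairs and the design.*

*(c) For $h_e\ge0$, $\ E(\sum_{e\in M}h_e)^2\lesssim(\sum_ew_eh_e)^2+\sum_ew_eh_e^2$.*

*Proof.* (a) Exchanging the two units of a matched pair between $S$ and $S'$ changes neither $p(S)p(S')$ nor the number of bijections. This gives the law of the signs. Therefore $2\,\mathrm{Cov}(I)=\sum_eP(e\in M)b_eb_e^\top$, and we compare the off-diagonal entries.

(b) We work within $H$, with sample size $n$. Rescale the $\lambda_i$ so that the numbers $p_i=\lambda_i/(1+\lambda_i)$ sum to $n$. Put $q_i=p_i(1-p_i)$ and $v=\sum_iq_i$. Under $P_0$, let $S,S'$ be independent Poisson samples with probabilities $p_i$. The rejective samples are obtained by conditioning on $|S|=|S'|=n$.

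We use two facts on a sum of independent Bernoulli variables with variance $v$ (see Pitman, 1997). If its mean is an integer, that integer is a mode. Also, its point probabilities differ by $O(1/v)$ from the normal density with the same mean and variance.

The first fact and Chebyshev's inequality give $P_0(|S|=n)^{-2}\lesssim1+v$. Hence
$$d(H)=E|S\setminus S'|\le v/P_0(|S|=n)^2\lesssim v(1+v),$$
so that $v\to\infty$.

Let $S_0,S_0'$ be the parts of $S,S'$ outside $e_1\cup\dots\cup e_m$, and let $Z=|S_0\setminus S_0'|$. Summing over the orientations of the pairs gives
$$P(e_1,\dots,e_m\in M)=\frac{\prod_l\big(2\prod_{i\in e_l}q_i\big)}{P_0(|S|=n)^2}\ E_0\left[\frac{1\{|S_0|=|S_0'|=n-m\}}{(Z+1)\cdots(Z+m)}\right].$$
By the second fact, $P_0(|S|=n)$ and $P_0(|S_0|=n-m)$ are both equivalent to $(2\pi v)^{-1/2}$. Under $P_0$, $Z$ is a sum of independent Bernoulli variables with mean $v+O(m)$. By Chernoff's bound, $P_0(|Z-v|>v^{2/3})$ decreases faster than any power of $v$. The displayed probability is thus uniformly equivalent to $\prod_l(2v^{-1}\prod_{i\in e_l}q_i)$. Comparison with the case $m=1$ proves (b).

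(c) The strata are independent and $h\geq0$, so it suffices to treat one stratum $H$. If $d(H)$ exceeds a suitable absolute constant, we apply (b) with $m=2$, noting that two distinct overlapping pairs cannot both belong to $M$.

Otherwise, the Cauchy-Schwarz inequality bounds the left-hand side by $\sum_e2w_eh_e^2E(|M|\mid e\in M)$. Given $e=\{i,k\}\in M$, the samples outside $e$ have the law of two independent rejective samples of size $n-1$ from $H\setminus e$, reweighted by $1/(Z+1)$, where $Z=|M|-1$. This decreasing weight cannot increase the mean of $Z$. Without the weight, that mean is $\sum_{l\notin e}\pi'_l(1-\pi'_l)$, where $\pi'_l=E(I_l\mid I_i=1,I_k=0)$. By (7.3), each of these two conditionings moves the remaining inclusion probabilities by at most 1 in $\ell^1$-norm. Hence $E(|M|\mid e\in M)\le d(H)+3$, which is bounded. ∎

An inequality of type (c) can be applied in one dimension after another. For $h\ge0$ on $\mathcal E_J$ and $K\subset J$, put
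$$\mathcal D_K(h)=\sum_{g\in\mathcal E_K}w_g\Big(\sum_{e\in\mathcal E_{J\setminus K}}w_eh_{(g,e)}\Big)^2 .$$
With independent matchings $M_j$ and $M_J=\prod_{j\in J}M_j$, we obtain
$$E\Big(\sum_{e\in M_J}h_e\Big)^2\lesssim\sum_{K\subset J}\mathcal D_K(h).\tag{7.10}$$

### Proof of Theorem 2

Statement 2 implies statement 1 by Theorem 1 and Section 3.1. Assume statement 1. By Theorem 1, it suffices to prove (HL). We show that if (HL) fails, then $m$ large contrasts occur together with probability at least $e^{-O(m\log m)}$, which is incompatible with normal tails.

*Step 1: uniform integrability.* Since $ET^2=1$ and $T\to_{\mathcal L}\mathcal N(0,1)$, the sequence $T^2$ is uniformly integrable. For $J\ne\emptyset$, replace $I^j$ with $I^j-I'^j$ in $F(I)$ for every $j\in J$. This gives
$$T^*_J=\sum_{e\in M_J}\eta_e\hat C_e,\qquad\eta_e=\prod_{j\in J}\eta_{e_j}.$$
The $\hat C_e$ depend only on the samples outside $J$, so they are independent of these matchings and signs. Also, $T_J^*$ is a signed sum of $2^{|J|}$ variables distributed as $T$. Hence $(T_J^*)^2$ is uniformly integrable, and so are its conditional expectations
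$$Q_J=\sum_{e\in M_J}\hat C_e^2\qquad\text{and}\qquad\bar Q_J=\sum_{e\in M_J}s_e^2 .$$
By Lemma 3(a),
$$\sum_{e\in\mathcal E_J}w_e\Big[E\big(\hat C_e^21\{|\hat C_e|>L\}\big)+s_e^21\{s_e>L\}\Big]\le E\big(Q_J1\{Q_J>L^2\}\big)+E\big(\bar Q_J1\{\bar Q_J>L^2\}\big).\tag{7.11}$$
The right-hand side tends to 0 as $L\to\infty$, uniformly along the sequence.

*Step 2: blocks.* For $H\subset U_j$, the quantity $\iota(H)$ is at most the expectation of $\bar Q_{\{j\}}$ on the event that some pair of $M_j$ meets $H$. This event has probability at most $2d(H)$. Thus $\iota(H)$ is uniformly small when $d(H)$ is small. Together with (HF), this shows that for each fixed $d_*$, the maximum of $\iota(H)$ over the units and strata with $d(H)\le d_*$ tends to 0. This remains true if $d_*\to\infty$ slowly enough.

For such a sequence $d_*$, call a stratum small if $d(H)\le d_*$, and large otherwise. A *block* is either a small stratum or a single unit of a large stratum. The maximum $\iota_*$ of $\iota$ over the blocks tends to 0.

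*Step 3: a set of large contrasts.* Suppose that (HL) fails. Along a subsequence, we have $\sum_{e\in\mathcal E_J}w_es_e^21\{s_e>\varepsilon\}\ge2\delta$ for some fixed $J$ and $\varepsilon,\delta>0$. From the set $\{e:s_e>\varepsilon\}$, remove every $e$ such that

- $s_{e_K}>L$ for some non-empty $K\subset J$, or
- $E(\hat C_e^21\{|\hat C_e|>L\})>s_e^2/2$.

By (2.3) and (7.11), we can fix $L\ge1$ so that the removed terms contribute at most $\delta$ to the sum. Let $B$ be the remaining set, and write $w(B)=\sum_{e\in B}w_e$. Then
$$\delta/L^2\le w(B)\le\varepsilon^{-2},\qquad E|\hat C_e|\ge c_0:=\varepsilon^2/(2L)\quad(e\in B).$$
For $h=1_B$, (2.3) shows that every inner sum in $\mathcal D_K(h)$ is at most $L^2/\varepsilon^2$. Thus $\mathcal D_K(h)\le L^2/\varepsilon^4$, and (7.10) gives $E|M_J\cap B|^2\le c_1$ for some constant $c_1$.

*Step 4: many large contrasts occur together.* Fix $m\ge1$, and colour the blocks independently and uniformly with $m$ colours. An element of $B$ meets at most $2r$ blocks. Let $B_l$ be the set of elements of $B$ all of whose blocks have colour $l$. The mean of $w(B_l)$ is at least $m^{-2r}w(B)$.

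By (2.3), the elements of $B$ meeting a given block have total weight at most $\iota_*/\varepsilon^2$. The variance of $w(B_l)$ is therefore at most $2r\iota_*/\varepsilon^4$, which tends to 0. Far enough along the sequence, we may thus fix a colouring such that $w(B_l)\ge m^{-2r}\delta/(2L^2)$ for every $l$.

Let $Z_l=|M_J\cap B_l|$. We claim that
$$E\prod_lZ_l=\{1+o(1)\}\prod_lEZ_l,\qquad E\prod_lZ_l^2=\{1+o(1)\}\prod_lEZ_l^2.\tag{7.12}$$
Expand the left-hand sides. Each term is the probability that at most $2mr$ given pairs belong to the matchings, and it factorizes over dimensions and strata. A small stratum involves only one colour. In a large stratum, pairs of different colours are disjoint. If two distinct pairs of the same colour overlap, the term vanishes on both sides. Otherwise Lemma 3(b) factorizes the probability over colours, with a uniform relative error $o(1)$. This proves (7.12).

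Let $\Omega=\{Z_1\ge1,\dots,Z_m\ge1\}$. We have $EZ_l\ge w(B_l)$ and $EZ_l^2\le c_1$. By (7.12) and the Cauchy-Schwarz inequality,
$$\liminf P(\Omega)\ge(c_2m^{-4r})^m,\tag{7.13}$$
where $c_2>0$ does not depend on $m$.

*Step 5: comparison with the normal tail.* On $\Omega$, select $e^l\in M_J\cap B_l$ for $l=1,\dots,m$, as functions of the matchings. In each dimension, their components are distinct. Given the matchings, the signs $\eta_{e^1},\dots,\eta_{e^m}$ are therefore independent and uniform. A product of two or more of them involves at least two pairs in each dimension. Hence every other $\eta_e$, $e\in M_J$, is orthogonal to all their products.

It follows that on $\Omega$, the conditional expectation of $T_J^*$ given the matchings, these $m$ signs and the samples outside $J$ is $\sum_l\eta_{e^l}\hat C_{e^l}$. Given the matchings and the samples outside $J$, this sum equals $\sum_l|\hat C_{e^l}|$ with probability at least $2^{-m}$. Let $\phi(x)=\max(x-mc_0/2,0)$. Two applications of Jensen's inequality give
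$$E\phi(T_J^*)\ge2^{-m}E\Big\{1_\Omega\,\phi\Big(\sum_l|\hat C_{e^l}|\Big)\Big\}\ge2^{-m}P(\Omega)\,mc_0/2 .$$
On the other hand, convexity gives $E\phi(T_J^*)\le E\phi(2^r|T|)$. By uniform integrability, this upper bound converges to its value for a standard normal variable, which is $\lesssim\exp(-c_0^2m^2/2^{2r+3})$. With (7.13), we obtain for every $m$
$$(c_2m^{-4r}/2)^m\,mc_0\lesssim\exp(-c_0^2m^2/2^{2r+3}).$$
This is false for large $m$. Hence (HL) holds. ∎

### Proof of Theorem 3

Consider first one dimension. We have $\mathrm{Var}(\omega_e)\le\kappa w_e$. For disjoint pairs, $\mathrm{Cov}(\omega_e,\omega_g)\le0$ by negative association. For distinct pairs sharing a unit $i$, negative correlation given $I_i=1$ yields $E(\omega_e\omega_g)\le w_ew_g/\pi_i$. For $h\ge0$, (2.1) and the Cauchy-Schwarz inequality then give
$$\mathrm{Var}\Big(\sum_e\omega_eh_e\Big)\le\kappa\sum_ew_eh_e^2+\sum_i\frac1{\pi_i}\Big(\sum_{e\ni i}w_eh_e\Big)^2\le(\kappa+2)\sum_ew_eh_e^2 .$$
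We iterate the corresponding bound on the second moment as in (7.10). Since $\mathcal D_\emptyset(h)$ is the squared mean, we obtain for $h\ge0$ on $\mathcal E_J$
$$\mathrm{Var}\Big(\sum_{e\in\mathcal E_J}\omega_eh_e\Big)\le\sum_{\emptyset\ne K\subset J}(\kappa+2)^{|K|}\mathcal D_K(h).\tag{7.14}$$

Fix $\varepsilon>0$ and condition on the samples outside $J$. Let $h_e=\hat C_e^2$ if $\varphi^J_{e_K}(I)\le\varepsilon$ for all non-empty $K\subset J$, and $h_e=0$ otherwise. Then $\mathcal D_K(h)\le\varepsilon\Phi_J$ for $K\neq\emptyset$. Since $E\Phi_J\le1$, (7.14) gives
$$E\Big|\sum_e(\omega_e-w_e)h_e\Big|\le\{(\kappa+3)^r\varepsilon\}^{1/2}.$$
The parts of $\hat W_J$ and $\Phi_J$ removed by this truncation are non-negative and have the same expectation. This expectation is at most
$$\sum_{\emptyset\ne K\subset J}\ \sum_{g\in\mathcal E_K}w_gE\big[\varphi_g^J(I)\,1\{\varphi_g^J(I)>\varepsilon\}\big],$$
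which tends to 0 by (7.6). As $\varepsilon$ is arbitrary, $E|\hat W_J-\Phi_J|\to0$. Together with (7.9), this proves the first assertion. The others follow from (2.3), Theorem 1 and Slutsky's lemma. ∎

### Proof of Corollary 1

Under SI sampling, $w_e=\rho/N$, and $\sum_ew_eb_eb_e^\top$ is $\rho$ times the centring projection. Hence $\|A_{\{1\},\{2\}}\|_{op}^2=c_Mc_D\|\gamma\|_{op}^2$.

For vectors $x_i$ in a Hilbert space with $\sum_ix_i=0$, we have $\|x_i\|^2\le N^{-1}\sum_k\|x_i-x_k\|^2$. By (7.1), the two sums
$$\sum_{i<k}\frac\rho N\,\psi(\|x_i-x_k\|)\qquad\text{and}\qquad\rho\sum_i\psi(\|x_i\|)$$
are therefore equal up to absolute constant factors. For the rows, we apply this in $L^2$ with $x_i=(f_Mf_D)^{-1}\sum_{k\in S_2}(\alpha_i+\gamma_{ik})$. Then $s_{\{i,i'\}}=\|x_i-x_{i'}\|$ and $\rho_M\|x_i\|^2=u_i$. The columns are treated in the same way. For the cells, we apply the scalar case once in each index of $\gamma_{ik}/(f_Mf_D)$. Thus (7.2) is equivalent to
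$$\rho_M\sum_i\chi\Big(\frac{u_i}{\rho_M}\Big)+\rho_D\sum_k\chi\Big(\frac{v_k}{\rho_D}\Big)+\rho_M\rho_D\sum_{i,k}\chi\Big(\frac{z_{ik}}{\rho_M\rho_D}\Big)\to0 .$$
By the inequalities preceding (7.2), this is the Lindeberg condition of the corollary.

Finally, $d(\{i\})=f(1-f)$ and $d(U_j)=n(1-f)$ in each dimension, so (HF) holds when $n\to\infty$ and $f\to0$. The result follows from Theorem 2. ∎
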